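# Sharp Convergence Rates for ProLoRA: Federated Fine-Tuning with State-Dependent Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

ProLoRA compresses federated LoRA updates with shared random projections that retain a fraction $q$ of the dimensions, and it damps the compression residuals with Gram matrices of the current factors. Its published guarantee has a leading term of order $q^{-3/2}/\sqrt{TEN}$ for $T$ rounds, $E$ local steps and $N$ clients. We show that the same algorithm, under the same assumptions and learning-rate schedule, satisfies that guarantee with every factor of $q$ removed. We then determine the dependence on the rank $r$. When the smoothness constant $L$ also controls the coupling between the two factors, the worst-case number of rounds needed to reach mean squared gradient $\epsilon^2$ is

$$
\Theta\!\left(\frac{\kappa^2L\Delta\sigma^2}{NE\epsilon^4}+\frac{\kappa L\Delta}{q\epsilon^2}\right),\qquad \kappa=\frac{1+r}{1+qr},
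$$

where $\Delta$ is the initial gap and $\sigma^2$ is the gradient variance. Rescaling the filter removes $\kappa$. Finally, we dispense with the assumption that the iterates are bounded. The rate is then slower, but its leading term is still bounded independently of $q$.

## 1 Introduction

Federated fine-tuning with low-rank adaptation (LoRA) (Hu et al., 2021) sends adapter updates in both directions in every round. ProLoRA (Anonymous, 2026) shortens both messages with a linear projection and compensates with LoRA-aware error feedback (LA-EF). Standard error feedback (EF) returns the whole residual to the next update. LA-EF first passes it through a filter that depends on the current model. Theorem 1 of the ProLoRA paper states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2
=\mathcal O\!\left(\frac{\sqrt q\,\Delta+\sigma^2}{q^{3/2}\sqrt{TEN}}+\frac{\sigma^2+E\delta^2}{qET}+\frac{(1-q)\sigma^2}{q^3T}\right), \tag{1}
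$$

where $\delta$ measures heterogeneity and the hidden constants depend on $L$ and $r$.

However, Eq. (1) does not certify any saving in communication. Messages shrink by a factor $q$, while the guaranteed number of rounds grows as $q^{-3}$. Retuning the learning rates in that paper's explicit bound only improves this to $q^{-5/2}$. The theory of standard EF does not close the gap, because LA-EF discards part of the residual, and the discarded part is correlated with past noise.

To resolve this, we analyze LA-EF along a slowly moving average of the iterates. We make three contributions.

- We remove all factors of $q$ from Eq. (1) without changing the algorithm or its assumptions (Theorem 1).
- We prove a lower bound that holds for every constant server learning rate (Theorem 2). It identifies $\kappa\asymp\min\{r,1/q\}$ as the worst-case cost of the filter, in both the stochastic and the deterministic term (Corollary 1).
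- We prove convergence of ProLoRA from smoothness and finite variance in weight space alone (Theorem 3).

## 2 Related Work

For standard EF, compression is known to affect only higher-order terms (Karimireddy et al., 2019; Stich & Karimireddy, 2020). Stich (2020) observed that a shared linear compressor removes the effect of heterogeneity on the compression error, and Li & Li (2023) analyzed EF with local steps. The unfiltered case of our upper bound is therefore known in substance. These analyses use a virtual iterate that relies on the residual being conserved. Constant scalar damping appears in Wu et al. (2018). The closest work is the ProLoRA paper, which treats a state-dependent matrix filter. We take three ideas from it: the corrector $M\nabla F$ defined below, summation by parts against the residual, and the bound on a factor gradient by the norm of the other factor.

A second line of work avoids assuming bounded factors. Mu & Klabjan (2026) did so for gradient descent. Wang et al. (2026) obtained complexities $\mathcal O(\epsilon^{-4})$ with exact gradients and $\mathcal O(\epsilon^{-8})$ for normalized momentum under finite variance. They also showed that plain LoRA-SGD can diverge in expectation. Shou & Lei (2026) proved a high-probability rate $\widetilde{\mathcal O}(T^{-1/4})$ for LoRA-SGD with smooth sample losses, and they report an anonymous finite-variance result of the same order. These results concern one machine without compression. The new content of Theorem 3 is that this order survives bidirectional compression and filtering, with no factor $1/q$ in the leading term. Table 1 compares the guarantees.

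**Table 1:** Leading terms on the scale of the squared gradient norm. The constant $\Lambda$ is defined in Section 5.

| Analysis | Residual | Regularity | Leading term |
|---|---|---|---|
| Standard EF | conserved | globally smooth | $\mathcal O((TEN)^{-1/2})$ |
| ProLoRA paper | filtered | bounded iterates | $\mathcal O_r(q^{-3/2}(TEN)^{-1/2})$ |
| **Theorem 1** | filtered | bounded iterates | $\mathcal O_r((TEN)^{-1/2})$ |
| **Theorems 1 and 2** | filtered | bounded iterates, $\Lambda=L$ | $\Theta(\kappa(TEN)^{-1/2})$ |
| Wang et al.; Shou & Lei | no compression | smooth in the weights | $\widetilde{\mathcal O}(T^{-1/4})$ |
| **Theorem 3** | filtered | smooth in the weights | $\mathcal O(\kappa(TEN)^{-1/4})$ |

## 3 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|x\|_H^2=\langle x,Hx\rangle$. The symbols $c$, $C$ and $\lesssim$ involve only positive absolute constants. The expectation $\mathbb E_t$ conditions on the history $\mathcal F_t$ at the start of round $t$.

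### 3.1 Federated LoRA Fine-Tuning

The objective is $F=\frac1N\sum_iF_i$, where $\theta=(B,A)$ and $F_i(\theta)=f_i(BA)$. Here $B\in\mathbb R^{m\times r}$, $A\in\mathbb R^{r\times n}$ and $r\le\min\{m,n\}$. We put $f=\frac1N\sum_if_i$. We call $X\in\{B,A^\top\}$ a *block* and the other matrix $Z$ its *partner*. With several layers, $\theta$ collects all blocks.

For a filter strength $\rho\ge0$, define

$$
S_X=\rho\,Z^\top Z/\|Z\|^2\quad\text{if }Z\ne0,\qquad S_X=(\rho/r)I\quad\text{if }Z=0 .
$$

The operator $S(\theta)$ multiplies each block on the right by its $S_X$, so $0\preceq S\preceq\rho I$. **ProLoRA is the case $\rho=r$**, and standard EF is the case $\rho=0$.

### 3.2 System Model

In round $t$, every client takes $E$ SGD steps from $\theta_t$ with rate $\eta_l$. It adds its filtered residual to the update, sends a projection of the sum, and stores the remainder. The server applies the average message with rate $\eta_g$.

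Let $\gamma=\eta_g\eta_lE$. Let $v_t$ be the mean of the round's $NE$ stochastic gradients, and let $e_t$ be the mean residual divided by $\eta_lE$. All clients use the same linear maps. Hence, with $S_t=S(\theta_t)$, $e_1=0$ and a fixed $\theta_1$, the algorithm is exactly

$$
\hat e_t=(I+qS_t)^{-1}e_t,\quad u_t=v_t+\hat e_t,\quad
\theta_{t+1}=\theta_t-\gamma P_tu_t,\quad e_{t+1}=(I-P_t)u_t. \tag{2}
$$

The operator $P_t$ multiplies each block on the left by a Haar orthogonal projector. It is independent of $\mathcal F_t$ and $v_t$, and $\mathbb EP_t=qI$ with $q\in(0,1]$.

### 3.3 Problem Definition

Let $g_t=\nabla F(\theta_t)$. We seek the dependence of

$$
\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2
$$

on $q$, $\rho$, $N$, $E$ and $T$.

## 4 Our Method: Analysis Along Shadow Iterates

### 4.1 Technical Overview

**LA-EF as a preconditioner.** Define

$$
M=(I+S)^{-1},\qquad D=qI+(1-q)M,\qquad \kappa=\frac{1+\rho}{1+q\rho}.
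$$

Then $\kappa^{-1}I\preceq D\preceq I$, $M\preceq D$, and $\kappa\le\min\{1+\rho,1/q\}\le2\kappa$. If the gradient $g$ and the filter were frozen, the mean step in Eq. (2) would tend to $-\gamma Dg$. The proof of Eq. (1) credits only the part $qI$ of $D$, which costs a factor $1/q$.

**Shadow iterates for the changing filter.** We recover the rest of $D$ by pairing the residual with the corrector $\psi(\theta)=M(\theta)\nabla F(\theta)$. The price is the variation of $\psi$ between rounds. The iterate moves by about $\gamma\sqrt q\|u_t\|$ per round, but its moving average over $1/q$ rounds moves by only about $\gamma q\|u_t\|$. Evaluating $\psi$ at this average saves the remaining factor $q^{-1/2}$.

The filter is discontinuous where a partner vanishes. We control it through the inequality

$$
\sqrt\rho\,\big\|\nabla_XF(\theta)\,M_X(\theta)^{1/2}\big\|_{\rm op}\le\Lambda\|Z\|\qquad\text{for every block }X. \tag{3}
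$$

**Proposition 1.** *Suppose that $\|\nabla F(\theta)-\nabla F(\theta')\|\le\Lambda\|\theta-\theta'\|$ and that Eq. (3) holds at $\theta'$. Then*

$$
\|\psi(\theta)-\psi(\theta')\|_{I+S(\theta)}\le5\Lambda\|\theta-\theta'\|. \tag{4}
$$

*In addition, every block satisfies $\|Z'\|\,\|M_X(\theta)-M_X(\theta')\|_{\rm op}\le4\sqrt\rho\,\|Z-Z'\|$.*

**Two time scales for the lower bound.** When one direction dominates the partner, one column of $B$ moves $\kappa$ times more slowly than another. We place rare noise on the fast column and let each jump change the optimal value of the slow column. The slow column then lags behind for a constant fraction of the rounds.

### 4.2 Details of the Shadow Iterates

Set $\bar\theta_0=\theta_1$ and

$$
\bar\theta_t=(1-q)\bar\theta_{t-1}+q\theta_t,\quad d_t=\theta_t-\bar\theta_{t-1},\quad
\psi_t=\psi(\bar\theta_t),\quad \Gamma_t=\psi(\theta_t)-\psi_t .
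$$

These quantities appear only in the analysis. Since $\theta_t-\bar\theta_t=(1-q)d_t$ and $\bar\theta_t-\bar\theta_{t-1}=qd_t$, Eq. (4) gives

$$
\|\Gamma_t\|_{I+S_t}\le5\Lambda\|\theta_t-\bar\theta_t\|\le5\Lambda\|d_t\|,\qquad
\|\psi_t-\psi_{t-1}\|\le5\Lambda q\|d_t\|. \tag{5}
$$

## 5 Theoretical Analysis

The first three assumptions are those of the ProLoRA paper.

**Assumption 1 (Smoothness).** *A fixed bounded convex set $\mathcal K$ almost surely contains all local and global iterates, together with the points obtained by zeroing one block of a global iterate. Each $\nabla F_i$ is $L$-Lipschitz on $\mathcal K$.*

**Assumption 2 (Bounded variance).** *Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Clients sample independently given $\mathcal F_t$.*

**Assumption 3 (Bounded dissimilarity).** *For every $t$, $\frac1N\sum_i\|\nabla F_i(\theta_t)-g_t\|^2\le\delta^2$.*

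Let $\Delta>0$ bound $F(\theta_1)-\inf_{\mathcal K}F$. Let $\Lambda\ge L$ be a constant for which Eq. (3) holds at all convex combinations of the global iterates. This adds no assumption, because $\Lambda=L\max\{1,\sqrt\rho\}$ always works. One can take $\Lambda=L$ if $\mathcal K$ is a ball centered at zero, or if $\|\nabla f(BA)\|_{\rm op}\le L$ on $\mathcal K$ (Appendix B.1).

**Theorem 1.** *Let Assumptions 1–3 hold. If $\gamma\le cq/\Lambda$, $\eta_l\le c/(EL\sqrt\kappa)$ and $T\ge C/q$, then*

$$
\frac{\mathcal E_T}{\kappa}\le\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_{D_t}^2
\lesssim\frac{\Delta}{\gamma T}+\frac{\Lambda\gamma\sigma^2}{NE}+\frac{\sigma^2}{NET}+L^2\eta_l^2E(\sigma^2+E\delta^2). \tag{6}
$$

The proof is in Appendix B.3. Take $\rho=r$ and the original schedule $\eta_l=\Theta(1/(E\sqrt T))$, $\eta_g=\Theta(\sqrt{EN})$. Since $\kappa\le1+r$, Eq. (6) becomes

$$
\mathcal E_T=\mathcal O\!\left(\frac{\Delta+\sigma^2}{\sqrt{TEN}}+\frac{\sigma^2+E\delta^2}{ET}\right).
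$$

This is Eq. (1) at $q=1$, now valid for every $q$. In both statements, the constants depend only on $L$, $r$ and the schedule, and the learning-rate condition requires $T=\Omega(EN/q^2)$.

The next theorem shows that the factor $\kappa$ cannot be removed.

**Theorem 2.** *Fix $r\ge2$, $\rho\ge0$, a rational $q\in(0,1]$, and any $N,E,T,L,\Delta,\sigma$. For every $\eta_g>0$ and $0<\eta_l\le1/(8EL)$, there are a one-layer problem and an initialization with $B_1=0$ that satisfy Assumptions 1–3 with $\delta=0$, $\Lambda=L$ and gap at most $\Delta$, and for which*

$$
\mathcal E_T\gtrsim\min\left\{L\Delta,\ \kappa\sqrt{\frac{L\Delta\sigma^2}{NET}}+\frac{\kappa L\Delta}{qT}\right\}. \tag{7}
$$

The proof is in Appendix B.4. The construction chooses the dimensions and the initial factor $A_1$. It is a worst-case statement and makes no claim about a typical Gaussian initialization.

**Corollary 1.** *Let $r\ge2$, let $q$ be rational, and let $\epsilon^2\le cL\Delta$. Let $T_\star$ be the least $T$ for which some constant rates $\eta_g$ and $\eta_l\le1/(8EL)$ ensure $\mathcal E_T\le\epsilon^2$ on every run satisfying Assumptions 1–3 with $\Lambda=L$ and gap at most $\Delta$. Then*

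$$
T_\star=\Theta\!\left(\frac{\kappa^2L\Delta\sigma^2}{NE\epsilon^4}+\frac{\kappa L\Delta}{q\epsilon^2}\right),
$$

*with absolute constants. Without the restriction $\Lambda=L$, the upper bound grows by a factor of at most $\max\{1,\sqrt\rho\}$.*

At high accuracy and fixed rank, the total communication of ProLoRA is therefore proportional to $q$. The corollary also suggests a one-line change. Choosing $\rho=1$ keeps a Gram-dependent filter and gives $\kappa\le2$ and $\Lambda=L$ under Assumptions 1–3 alone. The resulting complexity has the form of the lower bound that Huang et al. (2022) prove for general smooth problems with worst-case compressors.

Assumption 1 is a hypothesis about the trajectory. Our last result replaces Assumptions 1–3 with a hypothesis about the problem.

**Assumption 4 (Weight-space regularity).** *There is one layer. Each $\nabla f_i$ is $\ell$-Lipschitz on $\mathbb R^{m\times n}$, and $f(B_1A_1)-\inf f\le\Delta$. At every query point, the stochastic gradients of $f_i$ are unbiased with variance at most $\sigma_w^2$, and clients sample independently. Factor gradients are formed by the chain rule.*

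**Theorem 3.** *Let Assumption 4 hold, and put*

$$
s^2=\frac{\sigma_w^2}{NE},\qquad R_0^2=4\|\theta_1\|^2+\frac{(\sqrt\rho+1/q)\sqrt{2\ell\Delta+s^2}}{\ell\sqrt q}.
$$

*Let $p\in(0,1)$, $0<\epsilon\le\Delta/R_0$ and*

$$
T\ge C\left(\frac{\kappa^4\ell\Delta^5\sigma_w^2}{p^8NE\epsilon^8}+\frac{\kappa^2\ell\Delta^3}{p^4q\epsilon^4}\right). \tag{8}
$$

*Set $\gamma=C_1\kappa\Delta/(p\epsilon^2T)$ for a suitable absolute constant $C_1\ge1$. For all sufficiently small $\eta_l$, with $\eta_g=\gamma/(E\eta_l)$, we have $\frac1T\sum_{t\le T}\|g_t\|^2\le\epsilon^2$ with probability at least $1-p$.*

The proof is in Appendix B.5. Heterogeneity affects only how small $\eta_l$ must be. A bound in expectation is impossible under Assumption 4, even for $N=E=q=1$, by the counterexample of Wang et al. (2026). We do not claim that Eq. (8) is sharp in $\kappa$ or $p$.

## 6 Conclusion

LA-EF acts as a preconditioner with condition number at most $\kappa$. For fixed rank, ProLoRA attains the full-precision leading term at every compression ratio. When $\Lambda=L$, its worst-case round complexity is determined up to absolute constants. The exact rank dependence for $\Lambda>L$, and under Gaussian initialization, remains open.

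# Appendix

## A Proof of Proposition 1

Fix a block and drop its subscript. Let $g$ be its gradient, and let primes denote values at $\theta'$. If $\rho=0$, then $M=M'=I$ and both claims are immediate. Assume $\rho>0$.

Suppose $Z'\ne0$. Write $S'=V'^\top V'$ with $V'=\sqrt\rho Z'/\|Z'\|$, and define $V$ from $Z$ in the same way. If $Z=0$, take $V$ to be $\sqrt{\rho/r}$ times a matrix with orthonormal columns. In both cases $S=V^\top V$ and $\|V-V'\|\le2\sqrt\rho\|Z-Z'\|/\|Z'\|$. We have

$$
S-S'=V'^\top(V-V')+(V-V')^\top V.
$$

The matrices $M$, $M'$, $VM^{1/2}$ and $V'M'^{1/2}$ have operator norm at most one. Therefore

$$
\|M'^{1/2}(S-S')M^{1/2}\|\le4\sqrt\rho\,\|Z-Z'\|/\|Z'\|. \tag{9}
$$

Since $M-M'=M'(S'-S)M$, the second claim follows. It is trivial when $Z'=0$.

For the first claim, write

$$
(gM-g'M')M^{-1/2}=(g-g')M^{1/2}+g'M'^{1/2}\cdot M'^{1/2}(S'-S)M^{1/2}.
$$

By Eqs. (3) and (9), the last term has norm at most $4\Lambda\|Z-Z'\|$. This also holds when $Z'=0$, since Eq. (3) then forces $g'=0$. Each block is the partner of exactly one block, so the triangle inequality in the product space gives Eq. (4). $\square$

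## B Proof of Convergence Results

### B.1 Explanation of the Constant Λ

Let $\theta$ be a convex combination of global iterates. By convexity, $\mathcal K$ contains the point obtained from $\theta$ by zeroing $Z$. The gradient $\nabla_XF$ vanishes there, so $\|\nabla_XF(\theta)\|\le L\|Z\|$. Thus Eq. (3) holds with $\Lambda=L\max\{1,\sqrt\rho\}$.

Next suppose that

$$
\|\nabla_XF(\theta)w\|\le L\|Zw\|\qquad\text{for all }w\in\mathbb R^r. \tag{10}
$$

Then $\|\nabla_XF\,M_X^{1/2}\|_{\rm op}\le L\|ZM_X^{1/2}\|_{\rm op}\le L\|Z\|/\sqrt\rho$, so $\Lambda=L$ works.

If $\|\nabla f\|_{\rm op}\le L$, Eq. (10) follows from the chain rule. If $\mathcal K$ is a centered ball, take a unit vector $w$ and replace $Z$ by $Z(I-ww^\top)$. The new point lies in $\mathcal K$, is at distance $\|Zw\|$ from $\theta$, and satisfies $\nabla_XF\,w=0$. Smoothness then gives Eq. (10).

### B.2 Lemmas and Their Proofs

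We state the lemmas for a stopped run, so that they serve both upper bounds. Let $\tau\in\{2,\dots,T+1\}$ satisfy $\{t<\tau\}\in\mathcal F_t$. An unmarked sum runs over $1\le t<\tau$. On $\{t<\tau\}$, assume that Eq. (5) holds and that

$$
v_t=g_t+\beta_t+\xi_t,\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t\|\xi_t\|^2\le\nu^2 .
$$

Put $a_t=\mathbb E_tv_t$ and

$$
\mathcal A=\mathbb E\sum\|g_t\|_{D_t}^2,\qquad\mathcal B=\mathbb E\sum\|\beta_t\|^2,\qquad
\mathcal V=T\nu^2+\frac{\mathcal A+\mathcal B}{q}.
$$

These quantities are finite in both applications.

**Lemma 1 (Residual energy).** *Let $b_t=3\nu^2+\frac7q(\|g_t\|_{D_t}^2+\mathbb E_t\|\beta_t\|^2)$. On $\{t<\tau\}$,*

$$
\mathbb E_t\|e_{t+1}\|^2\le(1-q/2)\|e_t\|^2+b_t. \tag{11}
$$

*Moreover,*

$$
\mathbb E\|e_\tau\|^2+q\,\mathbb E\sum\big(\|\hat e_t\|_{I+S_t}^2+\|u_t\|^2+\|e_t\|^2\big)\lesssim\mathcal V. \tag{12}
$$

*Proof.* Averaging over $P_t$ gives

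$$
\mathbb E_t\|e_{t+1}\|^2=(1-q)\big(\mathbb E_t\|v_t\|^2+2\langle a_t,\hat e_t\rangle+\|\hat e_t\|^2\big).
$$

We use $\mathbb E_t\|v_t\|^2\le3(\|g_t\|^2+\mathbb E_t\|\beta_t\|^2+\nu^2)$ and

$$
2\langle a_t,\hat e_t\rangle\le\tfrac4q\big(\|g_t\|_{M_t}^2+\mathbb E_t\|\beta_t\|^2\big)+\tfrac q2\|\hat e_t\|_{I+S_t}^2 .
$$

By the definition of $D_t$, these give

$$
\mathbb E_t\|e_{t+1}\|^2\le(1-q/2)\|\hat e_t\|^2+\tfrac q2\|\hat e_t\|_{S_t}^2+b_t .
$$

Since $e_t=(I+qS_t)\hat e_t$, we have $\|e_t\|^2\ge\|\hat e_t\|^2+2q\|\hat e_t\|_{S_t}^2$. This yields Eq. (11), and also

$$
\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-\tfrac q2\|\hat e_t\|_{I+S_t}^2+b_t .
$$

Summing over $t<\tau$ bounds the first two terms in Eq. (12). The other two follow from $u_t=v_t+\hat e_t$, $qI\preceq D_t$ and $\|e_{t+1}\|\le\|u_t\|$. $\square$

**Lemma 2 (Shadow distance).** *We have $\mathbb E\|d_\tau\|^2+q\,\mathbb E\sum\|d_t\|^2\lesssim\gamma^2\mathcal V$.*

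*Proof.* By definition, $d_1=0$ and $d_{t+1}=(1-q)d_t-\gamma P_tu_t$. Averaging over $P_t$ and using convexity of the squared norm,

$$
\mathbb E_P\|d_{t+1}\|^2=\|(1-q)d_t-q\gamma u_t\|^2+\gamma^2q(1-q)\|u_t\|^2\le(1-q)\|d_t\|^2+2\gamma^2q\|u_t\|^2 .
$$

Sum over $t<\tau$ and apply Eq. (12). $\square$

**Lemma 3 (Preconditioned descent).** *Let $Q_t=\gamma\langle g_t,P_tu_t\rangle-\frac{\Lambda\gamma^2}{2}\|P_tu_t\|^2$. Then*

$$
\tfrac34\mathcal A\le\frac1\gamma\mathbb E\sum Q_t+\mathbb E\langle\psi_{\tau-1},e_\tau\rangle+\mathcal B+C\Lambda\gamma\mathcal V. \tag{13}
$$

*Proof.* Eq. (2) gives $\mathbb E_te_{t+1}-e_t=(1-q)a_t-q(I+S_t)\hat e_t$. Also $g_t=(I+S_t)(\psi_t+\Gamma_t)$. Combining these identities,

$$
\begin{aligned}
\mathbb E_t\langle g_t,P_tu_t\rangle&=q\langle g_t,a_t+\hat e_t\rangle\\
&=\langle D_tg_t,a_t\rangle-(1-q)\langle\Gamma_t,a_t\rangle+q\langle\Gamma_t,(I+S_t)\hat e_t\rangle-\mathbb E_t\langle\psi_t,e_{t+1}-e_t\rangle .
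\end{aligned}
$$

The first term is at least $\frac34\|g_t\|_{D_t}^2-\mathbb E_t\|\beta_t\|^2$.

For the next two terms, Eq. (5) and Lemma 2 give $\mathbb E\sum\|\Gamma_t\|_{I+S_t}^2\lesssim\Lambda^2\gamma^2\mathcal V/q$. We also have

$$
\mathbb E\sum\|a_t\|_{M_t}^2\le2(\mathcal A+\mathcal B)\le2q\mathcal V,\qquad q^2\,\mathbb E\sum\|\hat e_t\|_{I+S_t}^2\lesssim q\mathcal V.
$$

By Cauchy–Schwarz, the expected sums of both terms are $\mathcal O(\Lambda\gamma\mathcal V)$ in absolute value.

For the last term, $e_1=0$ gives

$$
\sum\langle\psi_t,e_{t+1}-e_t\rangle=\langle\psi_{\tau-1},e_\tau\rangle-\sum\langle\psi_t-\psi_{t-1},e_t\rangle .
$$

By Eq. (5) and Lemmas 1 and 2, the final sum has expected absolute value at most $5\Lambda q\,\mathbb E\sum\|d_t\|\|e_t\|\lesssim\Lambda\gamma\mathcal V$. Finally, $\mathbb E\sum\|P_tu_t\|^2=q\,\mathbb E\sum\|u_t\|^2\lesssim\mathcal V$. Collecting these bounds proves Eq. (13). $\square$

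### B.3 Proof of Theorem 1

Take $\tau=T+1$. Let $\xi_t$ be the mean sampling error in round $t$. The individual errors are orthogonal martingale differences, so we may take $\nu^2=\sigma^2/(NE)$.

**Local drift.** This estimate is standard (Karimireddy et al., 2020). Let $x_i=\max_j\mathbb E_t\|\theta_i^{t,j}-\theta_t\|^2$, where $\theta_i^{t,j}$ are the local iterates. Splitting each local gradient into its value at $\theta_t$, its change and its noise gives

$$
x_i\le3\eta_l^2E^2\big(\|\nabla F_i(\theta_t)\|^2+L^2x_i+\sigma^2/E\big).
$$

Since $\eta_lEL\le1/8$, we can absorb $x_i$ on the left. Using $\mathbb E_t\|\beta_t\|^2\le\frac{L^2}N\sum_ix_i$ and Assumption 3,

$$
\mathcal B\le4L^2\eta_l^2E^2\big(\kappa\mathcal A+T\delta^2+T\sigma^2/E\big). \tag{14}
$$

**Terminal term.** Let $K\ge1$ be an absolute constant to be chosen, and put $k=\lceil K/q\rceil$. The condition on $T$ ensures $k\le T$. Comparing $\psi_T$ with each of the last $k$ correctors and averaging gives

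$$
\|\psi_T\|^2\le\frac2k\sum\|\psi_t\|^2+2k\sum\|\psi_t-\psi_{t-1}\|^2 .
$$

We have $\|\psi_t\|\le\|g_t\|_{D_t}+5\Lambda\|d_t\|$. Hence Eq. (5) and Lemma 2 give

$$
\mathbb E\|\psi_T\|^2\lesssim q\mathcal A/K+K\Lambda^2\gamma^2\mathcal V .
$$

Unrolling Eq. (11) gives $\mathbb E\|e_{T+1}\|^2\lesssim(\nu^2+\mathcal A+\mathcal B)/q$, and Eq. (12) gives $\mathbb E\|e_{T+1}\|^2\lesssim\mathcal V$. We apply Cauchy–Schwarz, using the first bound against $q\mathcal A/K$ and the second against the other term:

$$
|\mathbb E\langle\psi_T,e_{T+1}\rangle|\lesssim K^{-1/2}(\mathcal A+\mathcal B+\nu^2)+\sqrt K\,\Lambda\gamma\mathcal V .
$$

**Combining the bounds.** Smoothness gives $Q_t\le F(\theta_t)-F(\theta_{t+1})$, so $\sum Q_t\le\Delta$. Lemma 3 now yields

$$
\tfrac34\mathcal A\le\frac\Delta\gamma+\mathcal B+\frac{C}{\sqrt K}(\mathcal A+\mathcal B+\nu^2)+C\sqrt K\,\Lambda\gamma\Big(T\nu^2+\frac{\mathcal A+\mathcal B}q\Big).
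$$

Choose $K$ large, and then choose $c$ small in $\Lambda\gamma\le cq$. This gives $\mathcal A\lesssim\Delta/\gamma+\Lambda\gamma T\nu^2+\nu^2+\mathcal B$. Substitute Eq. (14) and absorb its $\mathcal A$ term using $\kappa L^2\eta_l^2E^2\le c^2$. Dividing by $T$ proves Eq. (6). $\square$

### B.4 Proof of Theorem 2 and Corollary 1

All clients have the same loss. We first reduce the problem to a model with a fixed filter, and then treat large and small $\gamma$.

**Step 1: Freezing the partner.** Let $\phi:\mathbb R^{m\times2}\to\mathbb R$ be twice continuously differentiable and $L/2$-smooth, with $\phi(0)-\inf\phi\le\Delta$. Let $\zeta$ be bounded, centered, i.i.d. noise with $\mathbb E\|\zeta\|^2\le\sigma^2/2$. The *frozen model* is Eq. (2) on $\mathbb R^{m\times2}$, started at zero, with stochastic gradients $\nabla\phi+\zeta$ and $S=\operatorname{diag}(\rho,0)$. We show that it is a limit of admissible LoRA runs.

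Take $n=m\ge r$ with $qm$ an integer, and let $a\ge1$. Let $A_1$ have entries $a^2$ at $(1,1)$ and $a$ at $(2,2)$. Let $J\in\mathbb R^{n\times2}$ have entries $a^{-2}$ at $(1,1)$ and $a^{-1}$ at $(2,2)$. All other entries are zero. Use the sample loss $\phi(WJ)+\langle\zeta,WJ\rangle$ with $W=BA$. Its factor gradients are

$$
(\nabla\phi(BAJ)+\zeta)(AJ)^\top\qquad\text{and}\qquad B^\top(\nabla\phi(BAJ)+\zeta)J^\top .
$$

While $\|A-A_1\|\le1$, we have $\|AJ\|_{\rm op}\le2$. Projections and filters are contractions, so all local and global $B$-iterates in $T$ rounds are bounded by a deterministic $R$ independent of $a$. The $A$-gradients are then $\mathcal O(1/a)$. By induction over the steps, $\|A-A_1\|=\mathcal O(1/a)\le1$ throughout the run when $a$ is large.

Let

$$
\mathcal K=\{\|B\|\le R\}\times\{\alpha A_1+Y:\ 0\le\alpha\le1,\ \|Y\|\le1\}.
$$

This bounded convex set contains the iterates and the required comparison points. On $\mathcal K$, the map $(B,A)\mapsto BAJ$ is bounded by $2R$. Its first derivative has norm at most $1+\mathcal O(1/a)$, and its second derivative has norm $\mathcal O(1/a)$. Thus, for large $a$, $F$ is $L$-smooth on $\mathcal K$ and the variance is at most $\sigma^2$. Also $\|\nabla f\|=\mathcal O(1/a)$, so $\Lambda=L$ by Appendix B.1.

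As $a\to\infty$, we have $AJ\to[I_2;0]$ and $S_B\to\operatorname{diag}(\rho,0,\dots,0)$ along the run. The first two columns of $B$ therefore converge pathwise to the frozen model. By bounded convergence, $\mathcal E_T$ converges as well. It suffices to prove Eq. (7) in the frozen model.

**Step 2: The case $\gamma L\ge16q$.** Take no noise and $\phi(Y)=\frac L4\|Y_{\cdot2}-b_\star\|^2$, where $\frac L4\|b_\star\|^2=\Delta$. Let $b=Y_{\cdot2}-b_\star$, and let $w$ be $\gamma$ times the residual of this column. One round maps

$$
b\mapsto b-P(hb+w),\qquad w\mapsto(I-P)(hb+w),
$$

where $h=\frac{\gamma L}{2E}\sum_{j=0}^{E-1}(1-\eta_lL/2)^j\ge\gamma L/4\ge4q$.

The recursion for the expectations of $\|b\|^2$, $\langle b,w\rangle$ and $\|w\|^2$ is closed and uses only $P=P^\top=P^2$ and $\mathbb EP=qI$. We may therefore compute them with $P=I$ with probability $q$ and $P=0$ otherwise. In this process, $b$ is constant until the first success, at a geometric time $G$. It is then multiplied by $1-hG$, and $w$ returns to zero.

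Let $\mu_t$ be $\mathbb E\|b\|^2/\|b_\star\|^2$ after $t$ rounds. Then $\mu_0=1$ and

$$
\mu_t=\Pr(G>t)+\sum_{j=1}^t\Pr(G=j)(1-hj)^2\mu_{t-j}.
$$

We have $(1-hj)^2\ge4$ for $j\ge3/h$. If all earlier values are at least $1/4$, it follows that $\mu_t\ge\Pr(G\ge3/h)\ge1-3q/h\ge1/4$. By induction, $\mathcal E_T\ge L\Delta/4$.

**Step 3: A two-dimensional system for $\gamma L\le16q$.** Fix a smooth $2\pi$-periodic function $\chi$ with $|\chi'|\le2$, equal to $0$ on $[-1,1]$ and to $\pi/2$ on $[\pi-1,\pi+1]$. We call these intervals and their translates *plateaus*. Put

$$
\phi(Y)=L_0\lambda^2\sin(x+\chi(y)),\qquad(x,y)=(Y_{11},Y_{12})/\lambda .
$$

We will choose $L_0\le c_0L$ and $L_0\lambda^2\le\Delta$. For a small absolute $c_0$, the function $\phi$ is $L/2$-smooth and $h:=\gamma L_0\le q/200$. Noise will enter only the entry $(1,2)$.

For fixed orthonormal vectors $w,w'$, a Haar projector satisfies

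$$
\operatorname{Var}(w^\top Pw)=\frac{2q(1-q)}{m+2},\qquad\mathbb E(w'^\top Pw)^2\le\frac1{m-1}.
$$

The norms $\|u_t\|$ are bounded independently of $m$. Hence the first row of $(P_t-qI)u_t$ has mean square $\mathcal O(1/m)$. Given the noise, $v_t$ is a Lipschitz function of the first row of the iterate. Over $T$ rounds, that row therefore converges in $L^2$, as $m\to\infty$, to the solution of Eq. (2) with $P_t$ replaced by $q$. It suffices to study this limit.

In the limit, the first coordinate obeys $u_t=v_t+\frac{1-q}{1+q\rho}u_{t-1}$ with $|v_t|\le L_0\lambda$. Summing the geometric series gives

$$
|x_{t+1}-x_t|\le\frac{qh}{1-\frac{1-q}{1+q\rho}}=\frac h\kappa. \tag{15}
$$

**Step 4: The deterministic term.** Take no noise, $L_0=\min\{c_0L,\kappa/(4\gamma T)\}$ and $L_0\lambda^2=\Delta$. Then $y_t=0$, and Eq. (15) gives $|x_t|\le1/4$ for $t\le T$. Thus

$$
\mathcal E_T\ge L_0\Delta\cos^2(1/4)\gtrsim\min\{L\Delta,\ \kappa\Delta/(\gamma T)\}. \tag{16}
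$$

**Step 5: The stochastic term.** Assume $\sigma>0$. Take $L_0=c_0L$ and $k=\lfloor\kappa/(4h)\rfloor\ge49/q$. If $T<2k$, Eq. (16) already gives $\mathcal E_T\gtrsim L\Delta$. Assume $T\ge2k$, and set

$$
\lambda^2=\min\left\{\frac\Delta{L_0},\ \frac{k\gamma^2\sigma^2}{7NE}\right\}.
$$

Each sample independently produces a *jump* with probability $1/(kNE)$. At a jump, $\zeta_{12}=NE\lambda U/\gamma$ with $U$ uniform on $[-\pi,\pi]$. Otherwise $\zeta=0$. The variance is $\pi^2NE\lambda^2/(3k\gamma^2)\le\sigma^2/2$.

Let $w_t$ be $\gamma/\lambda$ times the residual of the second coordinate, and let $z_t=y_t-w_t$. Then

$$
w_{t+1}=(1-q)(w_t+\varphi_t+U_t),\qquad z_{t+1}=z_t-\varphi_t-U_t .
$$

Here $U_t$ sums the values $U$ of the round's jumps, and the gradient contribution satisfies $|\varphi_t|\le2h$. Hence $\mathbb E|w_t|\le(2h+\pi/(2k))/q\le1/2$, and $\Pr(|w_t|\le1)\ge1/2$.

Choose an $\mathcal F_t$-measurable plateau center $o_t\in\{0,\pi\}$ with $|\cos(x_t+\chi(o_t))|\ge1/\sqrt2$. Let $j_0=\lceil4/q\rceil\le5/q$, and fix $t'\in(k,T]$. For $t'-k\le t\le t'-j_0$, let $\Omega_t$ be the event that:

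1. $|w_t|\le1$;
2. rounds $t,\dots,t'-1$ contain exactly one jump, and it occurs in round $t$;
3. $z_t-U_t$ is within $1/2$ of $o_t$ modulo $2\pi$.

These events are disjoint, and there are at least $k/2$ of them. Each has probability at least $\frac12\cdot\frac1{4k}\cdot\frac1{2\pi}$. Their union has probability at least $1/(32\pi)$.

On $\Omega_t$, for $j_0\le j\le t'-t$,

$$
|w_{t+j}|\le(1+\pi)\exp(-4)+2h/q<0.1 .
$$

Also, $z_{t+j_0}$ is within $1/2+2hj_0\le0.55$ of $o_t$. Hence $y_{t+j_0}$ lies on the chosen plateau. On a plateau the $y$-gradient is zero, so in a round without jumps the local steps leave $y$ fixed, $\varphi=0$, and $z$ does not move. By induction, $y_{t'}$ lies on the same plateau.

By Eq. (15), $|x_{t'}-x_t|\le kh/\kappa\le1/4$. The gradient at round $t'$ therefore has norm at least $(1/\sqrt2-1/4)L_0\lambda$ on $\Omega_t$. This applies to at least half of the rounds, so

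$$
\mathcal E_T\gtrsim L_0^2\lambda^2\gtrsim\min\{L\Delta,\ \kappa L\gamma\sigma^2/(NE)\}. \tag{17}
$$

Use whichever of the instances in Eqs. (16) and (17) has the larger bound. By the arithmetic–geometric mean inequality and $\gamma\le16q/L$,

$$
\frac\Delta{\gamma T}+\frac{L\gamma\sigma^2}{NE}\gtrsim\sqrt{\frac{L\Delta\sigma^2}{NET}}+\frac{L\Delta}{qT}.
$$

Together with Step 2, this proves Theorem 2. $\square$

**Proof of Corollary 1.** The lower bound follows from Eq. (7). For the upper bound, take $\gamma=\min\{cq/\Lambda,\sqrt{\Delta NE/(\Lambda\sigma^2T)}\}$. Choose $\eta_l$ small enough that Theorem 1 applies and the last term of Eq. (6) is at most $\Delta/(\gamma T)$. Then

$$
\mathcal E_T\lesssim\kappa\left(\sqrt{\frac{\Lambda\Delta\sigma^2}{NET}}+\frac{\Lambda\Delta}{qT}+\frac{\sigma^2}{NET}\right).
$$

Since $\epsilon^2\le cL\Delta$, the requirements on $T$ from the first two terms also control the third and ensure $T\ge C/q$. Substitute $\Lambda=L$ or $\Lambda=L\max\{1,\sqrt\rho\}$. $\square$

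### B.5 Proof of Theorem 3

We use a stopping time, as in Li et al. (2023), and bound the distance traveled through the accumulated descent, as in Wang et al. (2026). The additional difficulty is the displacement caused by the changing filter.

Let $R=(C_2/p)\sqrt{\gamma T\Delta}$, where $C_2\ge1$ is an absolute constant chosen at the end. Then $R\ge\sqrt{\gamma T\Delta}\ge R_0$. Put $\Lambda=8\ell R^2$ and $\nu^2=4R^2s^2$. If the constant in Eq. (8) is large in terms of $C_1$ and $C_2$, then

$$
\Lambda\gamma\le cq,\qquad\Lambda\gamma^2T\nu^2\le\Delta. \tag{18}
$$

We use the standard inequality $\|\nabla f\|^2\le2\ell(f-\inf f)$. On the ball $\|\theta\|\le R$,

$$
\|\nabla f(BA)\|\le\sqrt{2\ell\Delta}+\ell R^2\le2\ell R^2 .
$$

The derivative of $\theta\mapsto BA$ is linear in $\theta$ and has norm at most $\|\theta\|$. Thus $F$ is $3\ell R^2$-smooth on this ball, and Eq. (3) holds there by Appendix B.1.

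**Step 1: An auxiliary run.** Fix $0<\omega\le\min\{1,R\}$. In the auxiliary run, each gradient is queried at the projection of the local iterate onto the ball of radius $\omega$ around $\theta_t$. Let $\tau$ be the first $t$ with $\|\theta_t\|>R$, capped at $T+1$. Let $L'$ be a Lipschitz constant of every $\nabla F_i$ on the ball of radius $2R$. For $t<\tau$ and each block $X$,

$$
\|\beta_t\|\le L'\omega,\qquad\mathbb E_t\|\xi_t\|^2\le\nu^2,\qquad\mathbb E_t\|\xi_{t,X}\|^2\le s^2(\|Z_t\|+\omega)^2 .
$$

Choose $\omega$ so small that $\gamma TL'^2\omega^2\le\Delta$, $L'^2\omega\le\ell\Delta$ and $T\omega\le\Delta/\Lambda$.

Before $\tau$, each local step has expected length at most $\eta_lG'$, for some finite $G'$ independent of $\eta_l$. By Markov's inequality, the probability that any query is altered is at most $NTE\eta_lG'/\omega$. For small $\eta_l$ this is at most $p/3$. Outside this event, the auxiliary and true runs agree through $\theta_\tau$. We work with the auxiliary run from now on.

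**Step 2: Descent up to $\tau$.** Let $\Delta'=F(\theta_{\tau-1})-\inf f$. Then $\|g_{\tau-1}\|^2\le2\ell R^2\Delta'=\Lambda\Delta'/4$. Use smoothness for $t<\tau-1$. For the last step, which may leave the ball, use $Q_{\tau-1}\le\|g_{\tau-1}\|^2/(2\Lambda)$. This gives $\sum Q_t\le\Delta-\frac78\Delta'$.

Since $\theta_{\tau-1}-\bar\theta_{\tau-1}=d_\tau+\gamma P_{\tau-1}u_{\tau-1}$, Eq. (5) gives

$$
\|\psi_{\tau-1}\|\le\|g_{\tau-1}\|+5\Lambda\|d_\tau+\gamma P_{\tau-1}u_{\tau-1}\| .
$$

Young's inequality and Lemmas 1 and 2 yield $\gamma\mathbb E\langle\psi_{\tau-1},e_\tau\rangle\le\frac18\mathbb E\Delta'+C\Lambda\gamma^2\mathcal V$. Lemma 3 and Eq. (18) then imply

$$
\gamma\mathcal A+\mathbb E\Delta'\lesssim\Delta,\qquad\gamma^2\mathcal V\lesssim\Delta/\Lambda. \tag{19}
$$

The same argument applies to the stopping time $\min\{\tau,t+1\}$. Therefore

$$
\mathbb E\big[\mathbf 1_{t<\tau}\|\nabla f(B_tA_t)\|^2\big]\lesssim\ell\Delta\qquad\text{for each }t. \tag{20}
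$$

**Step 3: Displacement.** Eq. (2) implies the pathwise identity

$$
P_tu_t=D_tv_t+(I-M_t)(P_t-qI)u_t-M_t(e_{t+1}-e_t).
$$

Sum over $t<\tau$, treating the last term by parts. The terms $D_t\xi_t$ and $(I-M_t)(P_t-qI)u_t$ form martingales with second moment $\mathcal O(\mathcal V)$. Hence

$$
\mathbb E\|\theta_\tau-\theta_1\|\lesssim\gamma\sqrt{T(\mathcal A+\mathcal B)}+\gamma\sqrt{\mathcal V}+\gamma\,\mathbb E\sum_{2\le t<\tau}\|(M_t-M_{t-1})e_t\|. \tag{21}
$$

The definition of $R_0$ gives $\Delta/\Lambda\le R_0^2\le\gamma T\Delta$. By Eq. (19), the first two terms are $\mathcal O(\sqrt{\gamma T\Delta})$.

For the third term, fix one of the two blocks. Its filter changes quickly only when its partner is small, and a small partner also makes its gradients small. To use this, put $\mu=1-q/8$ and

$$
\alpha_t=\sqrt\omega+\max_{j\le t}\mu^{t-j}\|Z_j\|,\qquad\text{so that }\alpha_{t+1}\ge\mu\alpha_t .
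$$

On $\{t<\tau\}$, Young's inequality and Step 1 give

$$
\mathbb E_t\|e_{t+1,X}\|^2\le(1-q/2)\|e_{t,X}\|^2+\tfrac2q\mathbb E_t\|v_{t,X}\|^2,
$$

$$
\mathbb E_t\|v_{t,X}\|^2\le3\alpha_t^2\big(\|\nabla f(B_tA_t)\|^2+s^2+\ell\Delta\big).
$$

Divide by $\alpha_t^2$, and use Eq. (20) and $\mu^{-2}(1-q/2)\le1-q/4$. Unrolling gives

$$
\mathbb E\big[\mathbf 1_{t<\tau}\|e_{t,X}\|^2/\alpha_t^2\big]\lesssim(\ell\Delta+s^2)/q^2. \tag{22}
$$

Let $l_t=\|\theta_t-\theta_{t-1}\|$ and $\varepsilon_t=\|M_X(\theta_t)-M_X(\theta_{t-1})\|_{\rm op}\le1$. The triangle inequality gives $\alpha_t\le\sqrt\omega+\|Z_t\|+\sum_{j=2}^t\mu^{t-j}l_j$. By the second claim of Proposition 1,

$$
\alpha_t\varepsilon_t\le\sqrt\omega+4\sqrt\rho\,l_t+\sum_{j=2}^t\mu^{t-j}l_j .
$$

Lemma 1 and Eq. (19) give $\mathbb E\sum_{2\le t<\tau}l_t^2\lesssim\Delta/\Lambda$. By Young's convolution inequality,

$$
\mathbb E\sum_{2\le t<\tau}\alpha_t^2\varepsilon_t^2\lesssim(\sqrt\rho+1/q)^2\Delta/\Lambda. \tag{23}
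$$

Apply Cauchy–Schwarz to Eqs. (22) and (23), and use the definition of $R_0$. The third term of Eq. (21) is at most a constant times

$$
\gamma\,\frac{\sqrt{T(\ell\Delta+s^2)}}q\Big(\sqrt\rho+\frac1q\Big)\sqrt{\frac\Delta\Lambda}
\le\gamma\,\ell R_0^2\sqrt{\frac{T\Delta}{q\Lambda}}
\le\sqrt{\gamma T\Delta}\,\sqrt{\frac{\gamma\Lambda}q}\le\sqrt{\gamma T\Delta}.
$$

**Step 4: Failure probability.** We have shown that $\mathbb E\|\theta_\tau-\theta_1\|\lesssim\sqrt{\gamma T\Delta}=pR/C_2$. Since $\|\theta_1\|\le R/2$, Markov's inequality gives $\Pr(\tau\le T)\le p/3$ for large $C_2$. By Eq. (19),

$$
\Pr\Big(\sum_{t<\tau}\|g_t\|^2>T\epsilon^2\Big)\le\frac{\kappa\mathcal A}{T\epsilon^2}\lesssim\frac{\kappa\Delta}{\gamma T\epsilon^2}=\frac p{C_1},
$$

which is at most $p/3$ for large $C_1$. The implicit constants do not depend on $C_1$ or $C_2$. Adding the failure probability from Step 1 completes the proof. $\square$
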